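# Frequency Fragmentation in Planar Power Networks with Saturating Lines and Distributed Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generator networks whose line flows saturate, under independent Gaussian load steps, and ask what fraction of the buses can share a long-run frequency. In the linearized model, distributed averaging PI (DAPI) control is known to keep every network coherent, whereas droop and centralized averaging PI (CAPI) control do not. We show that this advantage does not survive saturation. In planar networks with bounded degrees and parameters, the largest synchronous fraction tends to zero with network size under all three controllers. This holds for every fixed positive load variance and every connected communication graph with weights bounded below. On lattices of higher dimension, with small load variance, the fraction is close to one. Dimension three suffices for droop and CAPI control, and dimension five for nearest-neighbor DAPI control. Finally, we let the averaging weights of DAPI follow the power flow Jacobian. With suitable size-independent gains, this restores a size-independent synchronization cost for every load, also for sinusoidal and lossy lines.

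## I. Introduction

An AC power system must hold its generators at a common frequency while the loads change. Droop control does this through local proportional feedback, and secondary control removes the remaining offset by integral action. Distributed averaging PI (DAPI) control [2] implements the secondary layer without a central unit, which makes it a natural candidate for grids with very many generators.

Whether such controllers scale is usually judged by quadratic measures of coherence [3]. Andreasson, Tegling, Sandberg and Johansson [1] computed the synchronization cost per generator after Gaussian load steps. For droop control and centralized averaging PI (CAPI) control, the cost grows without bound on trees and two-dimensional lattices. For DAPI control it is bounded on every graph. Related bounds appear in [4], and limitations caused by measurement noise in [5].

These results concern linearized flows. Nonlinear analyses assume that a synchronous equilibrium exists [6], or give conditions for one [7], [8]. But if the load variance is fixed and the network grows, some line limit is eventually exceeded and there is no such equilibrium. The scalability question is then whether *most* buses still run together.

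The corresponding question for oscillator lattices goes back to Sakaguchi, Shinomoto and Kuramoto [9]. Complete locking is known to fail in large lattices [10]. For partial locking, simulations and heuristic arguments point to a critical dimension of two [11], [12], but we know of no proof.

In this paper, we study the question for lines whose flows saturate, with integral control included. Degrees and parameters are bounded independently of the network size.

- **Theorem 1** is the main result. In large planar networks, no positive fraction of the buses shares a frequency under droop, CAPI or DAPI control. The communication graph may be any connected graph with weights bounded below.
- **Theorem 2** shows that the obstruction is geometric. For small load variance, almost all buses share a frequency on lattices of dimension at least three under droop or CAPI control, and of dimension at least five under nearest-neighbor DAPI control.
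- **Theorem 3** gives a remedy. A controller with the same linearization as DAPI, and suitable gains, has a size-independent synchronization cost for every load.

Theorems 1 and 2 do not cover the periodic sine law. Theorem 3 does.

Cluster formation under saturating interactions in a fixed network was characterized in [13], [14]. Under droop control, the long-run frequencies solve a total variation problem whose level sets are ground states of a random field Ising model [15]. For droop control on lattices, Theorems 1 and 2 are therefore close relatives of the theorems of Aizenman and Wehr [17] and Imbrie [18]. Under DAPI control this representation is lost, because the communication graph couples the level sets and the frequencies are not monotone in the loads. A general planar network also has no translation symmetry.

We borrow from [16], [17] the comparison of load fluctuations with boundary capacity. From [19], [20] we borrow the combination of Gaussian concentration and coarse-graining. The main new step is a state-dependent perturbation of the loads, together with the observation that overloaded buses prevent the integrators from absorbing it.

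Section II describes the model. Section III proves Theorems 1 and 2, and Section IV proves Theorem 3. Section V gives an example and Section VI concludes.

## II. Problem setup

### A. Definitions

The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ buses, neighbor sets $\mathcal N_i$ and oriented incidence matrix $B$. For $U\subset\mathcal V$, $\partial U$ is the set of lines with exactly one end in $U$. We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$, and $\mathbf 1$ for the vector of ones.

We use Gaussian concentration in the following form [23]. If $P\sim\mathcal N(0,\sigma^2I)$ and $g$ is $L$-Lipschitz, then for $s>0$

$$
\operatorname{Var}g(P)\le\sigma^2L^2,\qquad \mathbb P\{g(P)-\mathbb Eg(P)\ge s\}\le e^{-s^2/(2\sigma^2L^2)}. \tag{1}
$$

### B. Power system with saturating lines

The phase angles $\delta$ and frequency deviations $\omega$ obey the swing equation

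$$
\dot\delta=\omega,\qquad M\dot\omega=-D\omega-Bf+P+u,\qquad f_e=\phi_e(\theta_e),\quad\theta=B^T\delta. \tag{2}
$$

Here $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$ are positive, $u$ is the secondary control input, and $P\sim\mathcal N(0,\sigma^2I)$ is a load step, with $\sigma>0$.

**Assumption 1 (Saturating lines).** Each $\phi_e$ is odd and Lipschitz, $|\phi_e|\le K_e$, and $\phi_e(\theta)\to K_e$ as $\theta\to\infty$.

Examples are a linear flow with a power limit, and the flow that equals $K_e\sin\theta$ on $[-\pi/2,\pi/2]$ and is constant on either side. An overloaded line thus keeps delivering its full capacity.

### C. Droop, CAPI and DAPI controllers

The controllers are those compared in [1]:

$$
\begin{aligned}
&\text{droop:}&&u=0,\\
&\text{CAPI:}&&u=-z\mathbf 1,&&q\dot z=\tfrac1n\mathbf 1^T\omega,\\
&\text{DAPI:}&&u=-z,&&Q\dot z=\omega-\mathcal L_cz.
\end{aligned}
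$$

The gains $q$ and $Q=\operatorname{diag}(q_i)$ are positive. The matrix $\mathcal L_c$ is the Laplacian of a connected undirected communication graph with weights $c_{ij}$. This graph need not resemble $\mathcal G$.

### D. Performance metric

The synchronization norm of [1] is

$$
\|\mathcal S\|_{\rm sync}^2=\mathbb E\int_0^\infty\frac1n\Big|\omega-\tfrac1n\mathbf 1\mathbf 1^T\omega\Big|^2dt, \tag{3}
$$

with zero initial state. We show below that the long-run frequencies $\Omega_i=\lim_{t\to\infty}\delta_i(t)/t$ exist. A line *slips* if its ends have different long-run frequencies. One slipping line makes the integral in (3) diverge, so (3) cannot distinguish the loss of one bus from the breakup of the grid. We therefore use the *synchronous fraction*

$$
R=\frac1n\max_{x\in\mathbb R}\#\{i:\Omega_i=x\}.
$$

## III. Evaluating performance

Assumption 1 and the following assumption hold throughout this section.

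**Assumption 2 (Bounded parameters).** For a constant $\kappa\ge1$ independent of $n$, the degrees in $\mathcal G$ are at most $\kappa$, all $d_i$ and $K_e$ lie in $[1/\kappa,\kappa]$, and every communication link has $c_{ij}\ge1/\kappa$.

No uniform bounds are imposed on the inertias or integral gains. The communication degrees and weights may be arbitrarily large.

### A. Long-run frequencies

Regard $w=P-Bf$ as the input to the linear system with state $(\omega,z)$. This system is exponentially stable. For DAPI, this follows from LaSalle's principle applied to $\omega^TM\omega+z^TQz$. For CAPI, use $\omega^TM\omega+nqz^2$.

Its static gain from $w$ to $\omega$ is $A=D^{-1}(I-S)$, where

$$
S_{\rm droop}=0,\qquad S_{\rm CAPI}=\frac{\mathbf 1\mathbf 1^TD^{-1}}{\mathbf 1^TD^{-1}\mathbf 1},\qquad S_{\rm DAPI}=(I+D\mathcal L_c)^{-1}.
$$

**Lemma 1 (Static gain).** *The matrix $A$ is symmetric and $0\preceq A\preceq\kappa I$. Its off-diagonal entries are nonpositive, and its absolute row sums are at most $2\kappa$. The buses can be numbered cyclically so that, for all $w$,*

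$$
\sum_{i=1}^n(w_{i+1}-w_i)^2\le12\kappa\|w\|_A^2,\qquad w_{n+1}:=w_1. \tag{4}
$$

*Proof.* For DAPI, $A=\mathcal L_c(I+D\mathcal L_c)^{-1}=(I+\mathcal L_cD)^{-1}\mathcal L_c$ is symmetric. Symmetry is evident in the other cases. Each $S$ is nonnegative with row sums at most one, since $I+D\mathcal L_c$ is an M-matrix with unit row sums. This gives the claims on the entries.

Put $v=Aw$ and $\zeta=Sw$, so that $w=Dv+\zeta$. Then

$$
\|w\|_A^2=v^TDv+v^T\zeta,
$$

where $v^T\zeta=\zeta^T\mathcal L_c\zeta$ for DAPI and $v^T\zeta=0$ otherwise. Expanding $w^TD^{-1}w$ now gives $0\preceq A\preceq D^{-1}$.

For droop and CAPI, $\zeta$ is constant, and (4) holds for any numbering. For DAPI we use a classical ordering of a tree, cf. [27]. Walk around a rooted spanning tree of the communication graph, traversing each edge twice. List each bus of even depth at its first visit and each bus of odd depth at its last visit.

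Every second step goes from odd to even depth, and such a step either ends at a first visit or starts at a last visit. Consecutive listed visits are therefore at most three steps apart. Hence $\sum_i(\zeta_{i+1}-\zeta_i)^2\le6\kappa\,\zeta^T\mathcal L_c\zeta$. The left side of (4) is thus at most $8|Dv|^2+12\kappa\,\zeta^T\mathcal L_c\zeta$. ∎

By (4), $A_{ii}\ge1/(6\kappa)$, and $A$ is positive definite on $\mathbf 1^\perp$. Let

$$
\mathcal Z=\{Bf:|f_e|\le K_e\text{ for all }e\}\subset\mathbf 1^\perp
$$

be the set of net outflows that the lines can carry. The next lemma extends the characterizations in [13], [14] to integral control.

**Lemma 2 (Long-run frequencies).** *Let $X=X(P)$ be the unique minimizer of $\|P-x\|_A$ over $x\in\mathcal Z$, and put $w=P-X$. From every initial state, $\delta(t)/t\to\Omega=Aw$. In any admissible flow $f^*$ with $Bf^*=X$, each slipping line carries its full capacity from the higher frequency to the lower.*

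*If $P$ is changed by $h$, the resulting changes satisfy*

$$
\|\Delta w\|_A^2\le h^T\Delta\Omega,\qquad|\Delta\Omega|\le\sqrt\kappa\,\|\Delta w\|_A\le\kappa|h|,\qquad\|\Delta X\|_A\le\sqrt\kappa\,|h|. \tag{5}
$$

*Proof.* Define $\Omega=Aw$. Optimality means that $\Omega^T(x-X)\le0$ for all $x\in\mathcal Z$. This gives the statement on $f^*$. It also gives $\Delta w^TA\Delta X=\Delta\Omega^T\Delta X\ge0$. Since $h=\Delta w+\Delta X$ and $A\preceq\kappa I$, (5) follows.

The input $P-Bf(t)$ is bounded, so $\omega$ and $z$ are bounded. Integrating the linear system gives

$$
\delta(t)=A\int_0^t(P-Bf)\,ds+O(1)=t\Omega+A\xi(t)+O(1),
$$

where $\xi(t)=\int_0^tB(f^*-f)\,ds$. Therefore

$$
\frac{d}{dt}\tfrac12\|\xi\|_A^2=(f^*-f)^T\theta-t(f^*-f)^TB^T\Omega+O(1).
$$

Optimality gives $(f^*-f)^TB^T\Omega\ge0$. The first term is at most $\sum_e\big(K_e|\theta_e|-\theta_e\phi_e(\theta_e)\big)$. This is $o(t)$ by Assumption 1, since $\theta=O(t)$. Hence $A\xi=o(t)$. ∎

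Note that $X$ and $\Omega$ are odd functions of $P$, and that $|X_i|\le\kappa^2$.

### B. Planar networks

**Theorem 1 (Fragmentation of planar networks).** *Fix $\kappa$ and $\sigma>0$. Along any sequence of planar networks that satisfy Assumptions 1 and 2 and have $n\to\infty$,*

$$
\boxed{\ \mathbb ER\to0\ }
$$

*under droop, CAPI and DAPI control.*

The idea is to raise the loads on the synchronous buses in a region of about $r$ buses, each by $\tau/\sqrt r$. This change is statistically too small to alter the typical picture, so those buses keep their frequency. Overloaded buses then prevent the integrators from absorbing the added power. The added power must cross the boundary of the region, which is impossible when $\tau$ is large.

*Proof.* **Step 1: Reduction to an atom.** Let $\mu_n$ be the average of the laws of $\Omega_1,\dots,\Omega_n$. By (5), its second moment is at most $\kappa^2\sigma^2$. It therefore suffices to treat subsequences along which $\mu_n$ converges weakly to some $\mu$.

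Suppose that $\mu$ has no atoms. For any $s>0$, there are finitely many Lipschitz functions $g:\mathbb R\to[0,1]$ with $\int g\,d\mu<s$ whose sets $\{g=1\}$ cover $\mathbb R$. Then $R\le\max_g\frac1n\sum_ig(\Omega_i)$. Each average has variance $O(1/n)$ by (1) and (5). Hence $\limsup\mathbb ER\le s$, as required.

It remains to derive a contradiction from $\mu(\{x_0\})=\rho>0$. Below, $C$ denotes constants that depend only on $\kappa,\sigma,x_0,\rho$.

**Step 2: Overloaded buses anchor the response.** Set

$$
\alpha_i=\min\Big\{1,\ \Big(\Omega_i-\max\big\{x_0,\max_{j\in\mathcal N_i}\Omega_j\big\}-1\Big)_+\Big\},
$$

and call $i$ an *anchor* if $\alpha_i>0$.

By Lemma 1, $|\Omega_j-(AP)_j|\le2\kappa^3$. Write $(AP)_j=A_{ji}P_i+Y_j$. The $Y_j$ are centered, independent of $P_i$, and have variance at most $\kappa^2\sigma^2$. With probability at least $1/2$, $|Y_j|\le C$ for all $j\in\mathcal N_i\cup\{i\}$. Since $A_{ii}\ge1/(6\kappa)$ and $A_{ji}\le0$ for $j\ne i$, a sufficiently large $P_i$ then gives $\alpha_i=1$. Thus $\mathbb E\alpha_i\ge1/C$.

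A sum of $k$ distinct $\alpha_i$ is $C\sqrt k$-Lipschitz in $P$. By (1), a given set of $k$ buses contains no anchor with probability at most $e^{-k/C}$.

Use the cyclic numbering of Lemma 1. Let $I_i$ be the shortest run $i,i+1,\dots$ that ends at an anchor, and let $\ell_i=|I_i|$. If there is no anchor, put $\ell_i=\infty$. The tail bound gives $\mathbb E[\ell_i^2;\ \ell_i<\infty]\le C$. For large $n$ and any fixed $\Lambda\subset\mathcal V$, it follows that

$$
\sum_{i\in\Lambda}\ell_i^2\le C|\Lambda| \tag{6}
$$

with probability at least $0.9$.

Now change $P$ by any $h$ that vanishes at the anchors. At an anchor $a$ we have $\Delta w_a=-\Delta X_a$. All lines at $a$ are saturated outward, and they remain so unless $|\Delta\Omega_a-\Delta\Omega_j|\ge1$ for a neighbor $j$. Hence

$$
|\Delta w_a|\le2\kappa^2\sum_{j\in\mathcal N_a}|\Delta\Omega_a-\Delta\Omega_j|.
$$

Put $y_j=|\Delta w_j|$ at anchors and $y_j=|\Delta w_j-\Delta w_{j+1}|$ elsewhere. By (4) and (5), $|y|\le C\|\Delta w\|_A$. Also $|\Delta w_i|\le\sum_{j\in I_i}y_j$.

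Two runs meet only if one contains the start of the other. Therefore $\sum_{i,j\in\Lambda}|I_i\cap I_j|\le2\sum_{i\in\Lambda}\ell_i^2$. When (6) holds, the Cauchy–Schwarz inequality gives

$$
\sum_{i\in\Lambda}|\Delta w_i|\le C\sqrt{|\Lambda|}\;\|\Delta w\|_A. \tag{7}
$$

**Step 3: Choice of a region.** Let $\tau>0$ and $\varepsilon\in(0,1)$ be given. They will be fixed at the end in terms of $C$ and $\rho$. Choose, in this order:

- $\eta\in(0,1)$ with $\mu\{0<|x-x_0|\le3\eta\}\le\varepsilon$;
- $H=3\tau^2\big(\frac1{2\sigma^2}+\frac{\kappa^2}{\eta^2}\big)$ and $\beta=e^{-10(H+\log2)}$;
- $\eta'\in(0,\eta)$ with $\mu\{0<|x-x_0|\le2\eta'\}\le\varepsilon\beta$;
- a large integer $r$, and $t=\tau/\sqrt r$;
- a large $n$.

By the separator theorem [24], deleting $O(n/\sqrt r)$ vertices from a planar graph leaves components of size at most $r$. Treat the deleted vertices as singletons and merge parts greedily. Since degrees are bounded, this partitions $\mathcal V$ into regions of sizes in $[r,3r]$, with at most $Cn/\sqrt r$ lines between regions.

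Let $\psi(x)=(1-|x-x_0|/\eta)_+$. For a region $\Lambda$, let $N(a,b)$ count the $i\in\Lambda$ with $a\le|\Omega_i-x_0|\le b$. We claim that some region satisfies

$$
\begin{gathered}
\mathbb E\sum_{i\in\Lambda}\psi(\Omega_i)\ge\frac{\rho|\Lambda|}2,\qquad|\partial\Lambda|\le C\sqrt r,\\
\mathbb EN(\eta',3\eta)\le C\varepsilon r,\qquad\mathbb EN(t^2,2\eta')\le C\varepsilon\beta r.
\end{gathered}\tag{8}
$$

Indeed, $\int\psi\,d\mu\ge\rho$, so for large $n$ the regions satisfying the first inequality contain at least $\rho n/3$ buses. The two counts concern closed sets. By weak convergence, their expectations summed over all regions are eventually at most $2\varepsilon n$ and $2\varepsilon\beta n$. By Markov's inequality, for suitable $C$ each of the last three inequalities fails only on regions containing at most $\rho n/12$ buses. This proves the claim. Fix such a $\Lambda$.

Take a $(1/\eta')$-Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals one for $|x-x_0|\in[2\eta',2\eta]$ and vanishes for $|x-x_0|\notin[\eta',3\eta]$. Then

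$$
N(t^2,2\eta)\le N(t^2,2\eta')+\sum_{i\in\Lambda}\chi(\Omega_i).
$$

With $C$ as in (8), each term on the right exceeds $2C\varepsilon r$ with probability at most $\beta/2$. For the first, this is Markov's inequality. The second has mean at most $C\varepsilon r$ and variance at most $3r(\sigma\kappa/\eta')^2$, so Chebyshev's inequality applies for large $r$. Thus the set of loads

$$
\mathcal B=\{P:N(t^2,2\eta)>4C\varepsilon r\}
$$

has probability at most $\beta$.

**Step 4: Perturbing the loads.** Define

$$
h_i(P)=t\,\psi(\Omega_i(P))\ \text{ for }i\in\Lambda,\qquad h_i(P)=0\ \text{ otherwise},
$$

and put $P'=P+h(P)$. Since $\eta<1$, $h$ vanishes at the anchors.

The map $h$ has Lipschitz constant at most $t\kappa/\eta$, which is at most $1/2$ for large $r$. Hence $P\mapsto P'$ is a bi-Lipschitz bijection. The Jacobian $G$ of $h$ has rank at most $3r$, so

$$
|h|^2\le3\tau^2,\qquad\|G\|_F^2\le3\tau^2\kappa^2/\eta^2.
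$$

Gaussian integration by parts gives $\mathbb E\,P^Th=\sigma^2\,\mathbb E\operatorname{tr}G$. By a change of variables, the relative entropy of the law of $P'$ with respect to that of $P$ is

$$
\mathbb E\Big[\frac{|P+h|^2-|P|^2}{2\sigma^2}-\log\det(I+G)\Big]
=\mathbb E\Big[\frac{|h|^2}{2\sigma^2}+\operatorname{tr}G-\log\det(I+G)\Big]\le H.
$$

The last step uses $|\operatorname{tr}G-\log\det(I+G)|\le\sum_{k\ge2}|\operatorname{tr}G^k|/k\le\|G\|_F^2$. The data processing inequality, applied to the indicator of $\mathcal B$, yields

$$
\mathbb P\{P'\in\mathcal B\}\le\frac{H+\log2}{\log(1/\beta)}=0.1.
$$

**Step 5: Power balance.** By (1) and (8), $\sum_{i\in\Lambda}\psi(\Omega_i)\ge\rho r/4$ with probability at least $0.9$ for large $r$. We can therefore fix a load $P$ for which this inequality and (6) hold, and neither $P$ nor $P'$ lies in $\mathcal B$.

By (5), $|\Delta\Omega|^2\le3\kappa^2\tau^2$. For large $r$, at most $\varepsilon r$ buses thus have $|\Delta\Omega_i|>\eta$. At any other bus with $h_i\neq0$, both the old and the new frequency lie within $2\eta$ of $x_0$. Because $P,P'\notin\mathcal B$, both lie within $t^2$ of $x_0$, with at most $C\varepsilon r$ exceptions. Using (5) again,

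$$
\|\Delta w\|_A^2\le h^T\Delta\Omega\le6rt^3+t\sqrt{C\varepsilon r}\,|\Delta\Omega|
\le6\tau^2t+C\tau\sqrt\varepsilon\,\|\Delta w\|_A.
$$

For large $r$ we have $t\le\varepsilon$, and so $\|\Delta w\|_A\le C\tau\sqrt\varepsilon$.

Finally, sum $h=\Delta w+\Delta X$ over $\Lambda$. Flows inside $\Lambda$ cancel, so $|\sum_{i\in\Lambda}\Delta X_i|\le2\kappa|\partial\Lambda|$. With (7) and (8), we obtain

$$
\frac{\rho\tau}4\sqrt r\le\sum_{i\in\Lambda}h_i\le C\tau\sqrt{\varepsilon r}+C\sqrt r.
$$

Here $C$ does not depend on $\tau$ or $\varepsilon$. The choice $\tau=16C/\rho$ and $\sqrt\varepsilon=\rho/(16C)$ gives a contradiction. ∎

### C. Lattices of higher dimension

**Theorem 2 (A macroscopic synchronous set).** *Let Assumptions 1 and 2 hold on the nearest-neighbor grid $\{1,\dots,N\}^\nu$. Suppose that either*

*(a) $\nu\ge3$, and the controller is droop, CAPI, or DAPI with $\lambda_2(\mathcal L_c)\ge1/\kappa$; or*

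*(b) $\nu\ge5$, and the controller is DAPI with a communication graph that contains the grid.*

*Then there are $\sigma_0,C>0$, depending only on $\nu$ and $\kappa$, such that for all $N\ge2$ and $\sigma\le\sigma_0$,*

$$
\boxed{\ \mathbb ER\ge1-e^{-1/(C\sigma^2)}.\ }
$$

*Proof.* Constants now depend only on $\nu$ and $\kappa$. Put $b=0$ in case (a) and $b=1$ in case (b), so that $\nu\ge3+2b$.

**Step 1: Saturated cuts.** Call a bus *enclosed* if it belongs to a set $U$ such that $|U|\le n/2$, both $U$ and its complement are connected, and

$$
|\mathbf 1_U^TX|\ge|\partial U|/\kappa. \tag{9}
$$

Suppose that $\Omega_i>\Omega_j$. Let $U_1$ be the component of $i$ in $\{\Omega\ge\Omega_i\}$, and let $U_2$ be the component of $j$ in $\mathcal V\setminus U_1$. Both $U_2$ and its complement are connected. By Lemma 2, every line of $\partial U_2$ is saturated toward $U_2$. Hence $i$ or $j$ is enclosed.

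All buses that are not enclosed therefore share a frequency. It suffices to bound the probability that a given bus $o$ is enclosed.

**Step 2: Decomposition into scales.** For $0\le j\le\lfloor\log_2N\rfloor$, put $\ell=2^j$. Split each coordinate into consecutive intervals of length $\ell$, adding any remainder to the last interval. This gives nested partitions into boxes with sides in $[\ell,2\ell)$.

For a box $T$ of level $j\ge1$, let $\mathcal H_T$ consist of the vectors that are supported on $T$, sum to zero, and are constant on the boxes of level $j-1$. These spaces have dimension at most $3^\nu$, and they decompose $\mathbf 1^\perp$ orthogonally. Let $\pi_T$ be the orthogonal projection onto $\mathcal H_T$.

Let $v$ lie in the sum of the spaces of level $j$. Then $v=Ay$, where $y=Dv$ for droop and CAPI, and $y=Dv+\mathcal L_c^+v$ for DAPI. We claim that

$$
\|y\|_A^2=y^Tv\le C\ell^{2b}|v|^2.
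$$

This is immediate in case (a). In case (b), the Poincaré inequality in each box gives $v^Tx\le C\ell|v|(x^T\mathcal L_cx)^{1/2}$ for all $x$, and we take $x=\mathcal L_c^+v$.

By (5), $v^TX=y^TAX$ is thus a $C\ell^b|v|$-Lipschitz function of $P$. It is odd, so its mean is zero.

Call $T$ *bad* if $|\pi_TX|>a\ell^{b+1/4}$, where $a>0$ is chosen below. Fix an orthonormal basis of each $\mathcal H_T$. In a bad box, some basis vector or its negative has inner product at least $3^{-\nu/2}a\ell^{b+1/4}$ with $X$. Apply (1) to the sum of one such vector per box, and take a union bound over the choices. For $k$ given distinct boxes of level $j$,

$$
\mathbb P\{\text{all }k\text{ are bad}\}\le C^k\exp\Big(-\frac{a^2k\sqrt\ell}{C\sigma^2}\Big). \tag{10}
$$

**Step 3: A saturated cut meets many bad boxes.** Let $U$ enclose $o$. Put $m=|\partial U|$, and let $m_T$ count the lines of $\partial U$ inside $T$. The $\ell^1$ Poincaré inequality bounds the $\ell^1$ distance on $T$ between $\mathbf 1_U$ and its mean by $C\ell m_T$. Unit vectors in $\mathcal H_T$ have entries of size at most $C\ell^{-\nu/2}$. Hence

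$$
|\pi_T\mathbf 1_U|\le C\ell^{1-\nu/2}m_T.
$$

Expand $\mathbf 1_U^TX=\sum_T(\pi_T\mathbf 1_U)^T\pi_TX$. The boxes of level $j$ that are not bad contribute at most

$$
Ca\,\ell^{5/4+b-\nu/2}\,m\le Ca\,\ell^{-1/4}m
$$

in absolute value. Fix $a$ so small that the sum over all levels is at most $m/(2\kappa)$.

A bad box contributes at most $C\ell^\nu$, because $|X_i|\le\kappa^2$, and it contributes nothing if $m_T=0$. Since $\sum_{j\ge1}2^{-j}\le1$, (9) implies that at some level the number $k$ of bad boxes with $m_T>0$ satisfies

$$
1\le m\le C\ell^{\nu+1}k. \tag{11}
$$

**Step 4: Counting.** We use two facts about the grid. First, $|U|\le Cm^{\nu/(\nu-1)}\le Cm^2$ whenever $|U|\le n/2$ [26]. As $U$ is connected, $\partial U$ lies within distance $Cm^2$ of $o$. Second, if $U$ and its complement are connected, then $\partial U$ is connected when two lines on a common unit square count as adjacent [25]. Thus some lattice walk of length at most $Cm$ traverses all of $\partial U$.

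Record one point of this walk in each of the $k$ boxes, in the order visited. By (11), there are at most $(C\ell k)^C$ choices for the first point. The successive differences form an integer vector with fewer than $\nu k$ coordinates and $\ell^1$ norm at most $W=\lceil C\ell^{\nu+1}k\rceil$. There are at most $2^{\nu k}\binom{W+\nu k}{\nu k}$ such vectors.

Altogether, at most $(C\ell)^{Ck}$ sets of $k$ boxes can occur. By (10),

$$
\mathbb P\{o\text{ is enclosed}\}\le\sum_{j\ge1}\sum_{k\ge1}\exp\Big(Cjk-\frac{2^{j/2}k}{C\sigma^2}\Big).
$$

For small $\sigma$, this is at most $e^{-1/(C'\sigma^2)}$. ∎

### D. Implications for large-scale networks

Theorem 1 covers bounded-degree trees and two-dimensional lattices, which are the networks on which the linear theory [1] favors DAPI control. Additional communication does not help there, since even all-to-all averaging is covered. On a three-dimensional lattice, by Theorem 2(a), all-to-all averaging keeps almost all buses together when $\sigma$ is small.

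Planarity enters only through the partition in Step 3. Theorem 1 therefore also holds for connected subgraphs of a two-dimensional lattice with lines of bounded length, which may cross.

The controller enters only through the stability of the linear part and Lemma 1. Changing the inertia or the integral gain has no effect on $R$.

## IV. Restoring DAPI performance

DAPI control keeps averaging across a line even when that line can carry no more power. We now remove this feature.

In this section Assumption 1 is dropped. The outflow $Bf$ in (2) is replaced by $F(\delta)$, where

$$
F_i(\delta)=\sum_{j\in\mathcal N_i}\phi_{ij}(\delta_i-\delta_j).
$$

We require only that $\phi_{ij}(0)=0$, that $|\phi_{ij}'|\le\kappa$, and that $\phi_{ij}'$ is $\kappa$-Lipschitz. This allows smooth saturation, the sine law, and lossy lines with $\phi_{ij}(\theta)=k_{ij}\sin\theta+g_{ij}(1-\cos\theta)$.

With $J=\partial F/\partial\delta$, consider

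$$
u=-z,\qquad q\dot z=\omega-\gamma J(\delta)^T\tanh z, \tag{12}
$$

where $\tanh$ acts entrywise. For lossless lines, the averaging term at bus $i$ is

$$
\gamma\sum_{j\in\mathcal N_i}\phi_{ij}'(\delta_i-\delta_j)(\tanh z_i-\tanh z_j).
$$

The controller uses only neighbor information. Its linearization at the origin is the DAPI controller analyzed in [1]. The proof below is a two-time-scale argument of the kind used in feedback optimization [22], with constants that do not depend on $n$ or $P$.

**Theorem 3 (Size-independent cost for all loads).** *Let the flows be as above, the degrees at most $\kappa$, $d_i\in[1/\kappa,\kappa]$ and $0<m_i\le\kappa$. There is $q_0(\kappa)>0$, and for each $q\in(0,q_0]$ there is $\gamma_0(\kappa,q)>0$, such that the following holds for $0<\gamma\le\gamma_0$.*

*For every $P$ and every initial state, (12) gives $\omega\to0$ and $J(\delta)^T\tanh z\to0$, with $z$ bounded. From the zero initial state,*

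$$
\int_0^\infty|\omega|^2dt\le8\kappa|P|^2,\qquad\text{and hence}\qquad\boxed{\ \|\mathcal S\|_{\rm sync}^2\le8\kappa\sigma^2.\ }
$$

*Proof.* We have $\|J\|\le2\kappa^2$. Since $|\tanh|\le1$, the map $\Gamma(\delta,z)=J(\delta)^T\tanh z$ is Lipschitz with a constant depending only on $\kappa$. Below, $C$ depends only on $\kappa$, and $C_q$ also on $q$.

Put $\xi=\delta-qz$, so that $\dot\xi=\gamma\Gamma(\delta,z)$. For $q\le1/(8\kappa^2)$, the equation

$$
x=\xi+q(P-F(x))
$$

has a unique solution $x$, by contraction. It satisfies $\dot x=(I+qJ(x))^{-1}\dot\xi$, where $\|(I+qJ)^{-1}-I\|\le1/3$.

Define $\zeta=P-F(x)$, $e=\delta-x$ and $y=\Gamma(x,\zeta)$. Then $z=\zeta+e/q$, and so

$$
|\dot\xi-\gamma y|\le C_q\gamma|e|,\qquad|\dot x|\le C_q\gamma(|y|+|e|).
$$

The function $V_1=\sum_i\log\cosh\zeta_i$ therefore obeys

$$
\dot V_1=-y^T\dot x\le-\tfrac23\gamma|y|^2+C_q\gamma|y||e|.
$$

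The remaining dynamics are

$$
\dot e=\omega-\dot x,\qquad M\dot\omega=-D\omega-e/q-\big(F(\delta)-F(x)\big).
$$

Let $\varepsilon=1/(2\kappa^2)$, and define the positive definite form

$$
V_2=\tfrac12\omega^TM\omega+\frac{|e|^2}{2q}+\varepsilon e^TM\omega.
$$

On differentiating, the terms $e^T\omega/q$ cancel. Using $|F(\delta)-F(x)|\le2\kappa^2|e|$, we get

$$
\dot V_2\le-\frac{|\omega|^2}{2\kappa}-\Big(\frac\varepsilon q-C\Big)|e|^2+C|e||\omega|+C_q|\dot x|(|e|+|\omega|).
$$

For small $q$, the first three terms sum to at most $-(|\omega|^2+|e|^2)/(3\kappa)$. For small $\gamma$, Young's inequality then gives

$$
\dot V_1+\dot V_2\le-\frac\gamma2|y|^2-\frac1{4\kappa}\big(|\omega|^2+|e|^2\big). \tag{13}
$$

Thus $\zeta$, $e$, $\omega$ and $z$ are bounded. The functions $y$, $e$ and $\omega$ are square integrable and Lipschitz in time, so they tend to zero. It follows that $\Gamma(\delta,z)\to0$.

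At the zero initial state, $x=q\zeta=-e$, so $|\zeta|\le\frac43|P|$. Hence $V_1+V_2\le\frac{1+q}2|\zeta|^2\le2|P|^2$ initially. Integrating (13) completes the proof. ∎

The limit condition is a form of power sharing. Suppose that the lines are lossless and their slopes are eventually nonnegative. Multiplying the condition by $(\tanh z)^T$ gives

$$
\sum_{(i,j)\in\mathcal E}\phi_{ij}'(\delta_i-\delta_j)(\tanh z_i-\tanh z_j)^2\to0.
$$

The secondary inputs thus equalize across every line whose slope stays bounded away from zero. We do not claim that the dispatch is optimal when some lines are congested.

## V. Example

Saturation can even reverse the ranking of the controllers. Consider a path with buses $1,\dots,n$, unit line limits, and fixed uniform damping. Communication follows the path, with a fixed uniform weight. Let $P_1=1+10/n$ and let all other loads be zero. Write $f_i=\sum_{j>i}w_j$ for the flow from bus $i$ to bus $i+1$.

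Under droop or CAPI control, $f_i=(n-i)/(n-1)$ satisfies the optimality condition of Lemma 2. Only the first line slips.

Under DAPI control, we claim that for large $n$ a line at distance at least $an$ from both ends slips, where $a>0$ is independent of $n$.

Here $A$ is bounded above and below by constant multiples of the path Laplacian. Take the trial flow $f_i=g\big(\frac{i-1}{n-1}\big)$, with $g$ smooth, $|g|\le1$, $g(0)=1$, $g'(0)=-10$ and $g(1)=0$. It shows that the optimal $w$ has $\sum_{i<n}(w_{i+1}-w_i)^2=O(n^{-3})$. Hence

$$
n|w_i-w_j|\le C\sqrt{|i-j|/n}.
$$

Also $nw_1\ge10$ and $\sum_iw_i=1+10/n$. It follows that $|nw_i|\le C$ for all $i$, and that $w_i>0$ for $i\le an$ if $a$ is small. After decreasing $a$, we get $|f_i|<1$ both for $2\le i\le an$ and for $i\ge n-an$. These lines do not slip.

Suppose that no line in between slips either. Then $\mathcal L_cz=\Omega$ is constant on buses $2,\dots,n$, where $z=Sw$. Consequently

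$$
nw_i=\alpha+\beta(1-i/n)^2+o(1)
$$

for some bounded $\alpha,\beta$. The constraints above give $\alpha+\beta/3=1+o(1)$ and $\alpha+\beta\ge10-o(1)$, so $\beta\ge27/2-o(1)$. The flow at the midpoint is then $\frac12-\frac\beta8+o(1)<-1$, which is impossible.

An overload that costs droop control one bus thus splits the feeder under DAPI control.

## VI. Discussion

With saturating lines and Gaussian loads of fixed variance, large planar networks with bounded degrees and parameters lose macroscopic synchrony under droop, CAPI and DAPI control alike. The size-independent bound of the linear theory can be recovered by letting the averaging weights respond to the state of the lines.

Three questions remain open here.

First, Theorems 1 and 2 rest on Lemma 2, whose proof does not apply to the periodic sine law. The question raised in [9] is not settled for that law.

Second, Theorem 1 gives no rate, and the sizes involved may be very large when $\sigma$ is small. In the related Ising model on the square lattice, the correlation length is $\exp(\Theta(\sigma^{-4/3}))$ [21].

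Third, we have not decided the behavior of nearest-neighbor DAPI control in dimensions three and four. The extra factor $\ell^b$ in the proof of Theorem 2 comes from the long-range response of the integral states. We do not know whether this response actually raises the critical dimension.
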